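\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Identifiability of\\
Latent Class Models with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent class models with covariates let both class membership and item
responses depend on observed characteristics of the subjects. Ouyang and Xu
(2021) showed that the coefficients of these models are strictly identifiable
when three Kruskal ranks sum to at least $2C+2$, where $C$ is the number of
classes. The difficult part of their proof is Kruskal's uniqueness theorem,
which they cite. We give a short proof of the whole result, including that
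part, from the rank--nullity theorem. The main step is a direct induction for a
dimension inequality that Lovitz and Petrov (2023) obtained through matroid
theory. No permutation lemma, ear decomposition, eigenvalue argument or generic
choice is needed. Generic identifiability follows as a consequence.
\end{abstract}

\section{Introduction}

Latent class models explain the dependence among categorical responses by
dividing a population into unobserved groups. In educational and health
research, the group proportions and the response probabilities often vary with
covariates such as age, and regression versions of the models describe this
variation (Dayton \& Macready, 1988; Huang \& Bandeen-Roche, 2004). Their
coefficients can be interpreted only if the response distributions determine
them.

For models without covariates, local identifiability was studied by McHugh
(1956) and Goodman (1974). Global results come from the theorem of Kruskal
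(1977) on three-way arrays, which Allman, Matias, and Rhodes (2009) applied to
models with many items. For models with covariates, Huang and Bandeen-Roche
(2004) proposed local conditions, and Ouyang and Xu (2021) gave global ones.
The main result of the latter paper, its Theorem 3, establishes strict
identifiability by applying Kruskal's theorem to each subject. The reduction is
elementary, so a substantially simpler proof has to simplify the work done by
Kruskal's theorem.

This paper gives such a proof. It rests on one inequality: if $n$ rank-one
three-way arrays sum to zero, and no nonempty proper subfamily does, then the
dimensions spanned by their three families of factors add up to at most $n+1$.
The inequality and its use for uniqueness are due to Lovitz (2018) and Lovitz
and Petrov (2023). Our contribution is the proof. We project away one factor of
one term, split the projected sum into minimal vanishing sums, and apply
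induction to each. A single matrix rank estimate then combines the resulting
bounds. We also show, by averaging log-odds over the classes, that the class
labels recovered from different subjects agree.

Section~\ref{sec:setup} describes the model and reviews the known proofs.
Section~\ref{sec:sums} states the inequality and its consequence for a single
subject. Section~\ref{sec:main} states the strict and generic identifiability
theorems, and Section~\ref{sec:disc} compares the argument with earlier ones.
Complete proofs follow the references, in the Supplementary Material.

\section{Model Setup and Existing Works}
\label{sec:setup}

\subsection{Regression Latent Class Models (RegLCMs)}

We follow the notation of Ouyang and Xu (2021). There are independent subjects
$i=1,\dots,N$, items $j=1,\dots,J$, and latent classes $c=0,\dots,C-1$. The
response $R_{ij}$ takes values in $\{0,\dots,M_j-1\}$. Subject $i$ has
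covariates $\bm x_i\in\mathbb R^{p+1}$, with first entry $1$, and
$\bm z_{ij}\in\mathbb R^q$. The probability of class $c$, and the probability
of response $r$ to item $j$ within that class, are
\begin{equation}\label{eq:model}
\eta_c^i=\frac{\exp(\bm x_i^T\bm\beta_c)}
{\sum_{l=0}^{C-1}\exp(\bm x_i^T\bm\beta_l)},
\qquad
\theta_{jrc}^i=\frac{\exp(\gamma_{jrc}+\bm z_{ij}^T\bm\lambda_{jr})}
{\sum_{s=0}^{M_j-1}\exp(\gamma_{jsc}+\bm z_{ij}^T\bm\lambda_{js})},
\end{equation}
where $\bm\beta_0=\bm0$, $\gamma_{j0c}=0$ and $\bm\lambda_{j0}=\bm0$. Responses
are independent within a class, so
\begin{equation}\label{eq:pmf}
P(\bm R_i=\bm r)=\sum_{c=0}^{C-1}\eta_c^i\prod_{j=1}^J\theta_{jr_jc}^i .
\end{equation}

Renaming the classes does not change \eqref{eq:pmf}. A permutation $\sigma$ of
the classes replaces the coefficients by
\begin{equation}\label{eq:relabel}
\tilde{\bm\beta}_c=\bm\beta_{\sigma(c)}-\bm\beta_{\sigma(0)},\qquad
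\tilde\gamma_{jrc}=\gamma_{jr\sigma(c)},\qquad
\tilde{\bm\lambda}_{jr}=\bm\lambda_{jr}.
\end{equation}
As usual, identifiability is understood up to this renaming. Thus
$(\bm\beta,\bm\gamma,\bm\lambda)$ are \emph{strictly identifiable} if all finite
coefficients $(\tilde{\bm\beta},\tilde{\bm\gamma},\tilde{\bm\lambda})$ with $C$
classes that give the same distributions \eqref{eq:pmf} for $i=1,\dots,N$
satisfy \eqref{eq:relabel} for some $\sigma$. No rank condition is imposed on
the competing coefficients. The coefficients are \emph{generically
identifiable} if they are strictly identifiable outside a set of Lebesgue
measure zero.

\subsection{Conditions and Proofs in Existing Literature}

Ouyang and Xu (2021) take three standing conditions from Huang and
Bandeen-Roche (2004).
\begin{itemize}
\item[($A$1)] $\prod_{j}M_j-1\ge C\bigl(\sum_jM_j-J\bigr)+C-1$.
\item[($A$2)] All coefficients and covariates are finite.
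\item[($A$3)] The matrix $\bm X$ with rows $\bm x_i^T$ has full column rank,
and so does each matrix $\bm Z_j$ with rows $(1,\bm z_{ij}^T)$.
\end{itemize}

Their remaining conditions concern a partition of the items into sets
$\mathcal J_1,\mathcal J_2,\mathcal J_3$. The set $\mathcal J_t$ has
$\kappa_t=\prod_{j\in\mathcal J_t}M_j$ response patterns. Let $\bm\Phi_t$ and
$\bm\Psi_t^i$ be the $\kappa_t\times C$ matrices whose entries, for pattern
$\bm r$ and class $c$, are
\[
(\bm\Phi_t)_{\bm rc}=\prod_{j\in\mathcal J_t}
\frac{\exp(\gamma_{jr_jc})}{\sum_s\exp(\gamma_{jsc})},
\qquad
(\bm\Psi_t^i)_{\bm rc}=\prod_{j\in\mathcal J_t}\theta_{jr_jc}^i .
\]
Their columns are probability vectors. The \emph{Kruskal rank} of a matrix with
$C$ columns is the largest $k\le C$ such that every $k$ columns are linearly
independent. We write $I_t$ for the Kruskal rank of $\bm\Phi_t$.

\begin{remark}
This is the standard definition, and the one used in the proofs of Ouyang and
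Xu (2021). Their main text instead describes the Kruskal rank as the least size
of a dependent set of columns, which is larger by one. That reading cannot be
intended. With $C=2$, three binary items and $\bm\gamma=\bm0$, it would give
$I_1+I_2+I_3=2C+2$, although \eqref{eq:pmf} does not depend on $\bm\beta$.
\end{remark}

Several proofs of Kruskal's theorem are available to complete the argument of
Ouyang and Xu. Kruskal (1977), Stegeman and Sidiropoulos (2007), and Landsberg
(2009) recover each factor matrix by a permutation lemma, and then show that
the three permutations agree. Rhodes (2010) combines simultaneous
diagonalization with projections and an induction by cases. Lovitz and Petrov
(2023) deduce the theorem from their splitting theorem, which they prove by ear
decompositions of connected matroids. A closely related inequality is the
Kneser theorem for products of codes (Mirandola \& Z\'emor, 2015).

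More recently, Bhargava, Schulman, and Sivan (2026) gave an algorithmic proof.
Blomenhofer and Lovitz (2026) use the irreducible components of contraction
varieties, two combinatorial lemmas, and a matching of permutations. Sivan
(2026) uses alternating contractions, a theorem of Lov\'asz on generic sections
of subspaces, and a spectral decomposition. Of these proofs, that of Lovitz and
Petrov is the closest to ours.

\section{Minimal Vanishing Sums}
\label{sec:sums}

For real vectors $\bm u,\bm v,\bm w$, let $\bm u\otimes\bm v\otimes\bm w$ denote
their outer product, a three-way array. Given a finite indexed family of arrays
of the same size, call a nonempty set of indices a \emph{block} if its arrays
sum to zero and those of no nonempty proper subset do. Any family with sum zero
can be partitioned into blocks: remove a smallest nonempty subfamily with sum
zero, and repeat. For vectors $\bm u_e$ and a set $T$ of indices, write
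$d_u(T)=\dim\Span\{\bm u_e:e\in T\}$, and similarly for other families of
vectors.

\begin{proposition}[Dimension Bound for Blocks]\label{prop:block}
Let $E$ be a block for the arrays $\bm u_e\otimes\bm v_e\otimes\bm w_e$, where
all $\bm v_e$ and $\bm w_e$ are nonzero. Then
\[
d_u(E)+d_v(E)+d_w(E)\le|E|+1 .
\]
\end{proposition}

Proposition~\ref{prop:block} is the three-way case of an inequality conjectured
by Lovitz (2018) and proved by Lovitz and Petrov (2023, Corollary 10 in the
arXiv version). We prove it directly. Their counting argument, which we also
give in full, then yields the form of Kruskal's theorem that latent class
models require.

\begin{proposition}[Identifiability for One Subject]\label{prop:one}
Suppose that
\begin{equation}\label{eq:two}
\sum_{c=0}^{C-1}\eta_c\,\bm\psi_{1c}\otimes\bm\psi_{2c}\otimes\bm\psi_{3c}
=\sum_{c=0}^{C-1}\tilde\eta_c\,
\tilde{\bm\psi}_{1c}\otimes\tilde{\bm\psi}_{2c}\otimes\tilde{\bm\psi}_{3c},
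\end{equation}
where all weights are positive and all factors are probability vectors. Let
$I_t$ be the Kruskal rank of $(\bm\psi_{t0},\dots,\bm\psi_{t(C-1)})$. If
$I_1+I_2+I_3\ge2C+2$, then there is a permutation $\sigma$ with
$\tilde\eta_c=\eta_{\sigma(c)}$ and $\tilde{\bm\psi}_{tc}=\bm\psi_{t\sigma(c)}$
for all $t$ and $c$.
\end{proposition}

\section{Strict and Generic Identifiability Conditions}
\label{sec:main}

The following is Theorem 3 of Ouyang and Xu (2021). We omit Condition ($A$1)
because the proof does not use it.

\begin{theorem}[Strict Identifiability for RegLCMs]\label{thm:strict}
The coefficients $(\bm\beta,\bm\gamma,\bm\lambda)$ of a RegLCM are strictly
identifiable if Conditions \textup{($A$2)} and \textup{($A$3)} hold together
with
\begin{itemize}
\item[\textup{($C$4)}] $I_1+I_2+I_3\ge2C+2$ for some partition of the items
into three sets.
\end{itemize}
\end{theorem}

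The competing coefficients are unrestricted, so Theorem~\ref{thm:strict} also
applies within any submodel, including the cognitive diagnosis models with
covariates considered by Ouyang and Xu.

\begin{remark}
Proposition~\ref{prop:one} gives one permutation for each subject, whereas
\eqref{eq:relabel} requires a common one. In mixtures of regressions, labels
that switch between covariate values can destroy identifiability (Hennig, 2000;
Gr\"un \& Leisch, 2008). The proof of Ouyang and Xu does not discuss this point.
Step 2 of our proof settles it, using the fact that $\bm\lambda$ does not depend
on the class.
\end{remark}

Theorem~\ref{thm:strict} implies the generic result, which is Theorem 4 of
Ouyang and Xu (2021).

\begin{theorem}[Generic Identifiability for RegLCMs]\label{thm:generic}
The coefficients $(\bm\beta,\bm\gamma,\bm\lambda)$ of a RegLCM are generically
identifiable if Conditions \textup{($A$2)} and \textup{($A$3)} hold together
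with
\begin{itemize}
\item[\textup{($C4'$)}] $\sum_{t=1}^3\min\{C,\kappa_t\}\ge2C+2$ for some
partition of the items into three sets.
\end{itemize}
\end{theorem}

\section{Discussion}
\label{sec:disc}

The proof of Theorem~\ref{thm:strict} consists of one induction, one count, and
a comparison of log-odds. It matches whole terms of the two decompositions, so
the three factor matrices never have to be recovered separately and reconciled.
It shares this feature with the proof of Lovitz and Petrov (2023). To reach
Proposition~\ref{prop:block}, however, they show that matroid connectivity
passes to factors, reduce to two factors, construct an ear decomposition, and
prove dimension estimates for the first ear and for the later ears. Here one
projection and one rank estimate replace all of these steps.

Both tools are familiar. Rhodes (2010) and Lovitz (2018) use projections to
delete terms, and Sylvester's rank inequality appears in the classical proofs
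of Kruskal's theorem. The step that we have not seen elsewhere is to split the
projected sum into blocks again and apply Sylvester's inequality to the
matrices that these blocks leave behind. Induction costs one extra dimension
for each block, and the rank estimate returns one for each block.

The earlier methods give more in other directions, such as the splitting
theorem for any number of factors, results on border rank, and decomposition
algorithms. Theorem~\ref{thm:strict} needs none of these. We have not revisited
the local identifiability results or the $Q$-matrix conditions of Ouyang and Xu
(2021).

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt \parsep=0pt}
\small
\item Allman, E. S., Matias, C., \& Rhodes, J. A. (2009). Identifiability of
parameters in latent structure models with many observed variables.
\emph{Annals of Statistics}, 37, 3099--3132.
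\item Bhargava, V., Schulman, L. J., \& Sivan, S. (2026). An algorithmic proof
of Kruskal's tensor decomposition theorem. In \emph{ICALP 2026}, LIPIcs 374,
Article 31.
\item Blomenhofer, A. T., \& Lovitz, B. (2026). Border rank=rank for Kruskal
tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562.
\item Dayton, C. M., \& Macready, G. B. (1988). Concomitant-variable
latent-class models. \emph{Journal of the American Statistical Association},
83, 173--178.
\item Goodman, L. A. (1974). Exploratory latent structure analysis using both
identifiable and unidentifiable models. \emph{Biometrika}, 61, 215--231.
\item Gr\"un, B., \& Leisch, F. (2008). Identifiability of finite mixtures of
multinomial logit models with varying and fixed effects. \emph{Journal of
Classification}, 25, 225--247.
\item Hennig, C. (2000). Identifiability of models for clusterwise linear
regression. \emph{Journal of Classification}, 17, 273--296.
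\item Huang, G.-H., \& Bandeen-Roche, K. (2004). Building an identifiable
latent class model with covariate effects on underlying and measured variables.
\emph{Psychometrika}, 69, 5--32.
\item Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear
decompositions, with application to arithmetic complexity and statistics.
\emph{Linear Algebra and its Applications}, 18, 95--138.
\item Landsberg, J. M. (2009). Kruskal's theorem. arXiv:0902.0543.
\item Lovitz, B. (2018). Toward a generalization of Kruskal's theorem on tensor
decomposition. arXiv:1812.00264.
\item Lovitz, B., \& Petrov, F. (2023). A generalization of Kruskal's theorem
on tensor decomposition. \emph{Forum of Mathematics, Sigma}, 11, e27.
arXiv:2103.15633.
\item McHugh, R. B. (1956). Efficient estimation and local identification in
latent class analysis. \emph{Psychometrika}, 21, 331--347.
\item Mirandola, D., \& Z\'emor, G. (2015). Critical pairs for the product
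Singleton bound. arXiv:1501.06419.
\item Ouyang, J., \& Xu, G. (2021). Identifiability of latent class models with
covariates. arXiv:2103.14885.
\item Rhodes, J. A. (2010). A concise proof of Kruskal's theorem on tensor
decomposition. \emph{Linear Algebra and its Applications}, 432, 1818--1824.
\item Sivan, S. (2026). Polynomial-time tensor decomposition under the Kruskal
condition and the Lovitz--Petrov generalization. arXiv:2609.13693.
\item Stegeman, A., \& Sidiropoulos, N. D. (2007). On Kruskal's uniqueness
condition for the Candecomp/Parafac decomposition. \emph{Linear Algebra and its
Applications}, 420, 540--552.
\end{list}

\newpage
\begin{center}
\textbf{\large Supplementary Material}
\end{center}

Section~\ref{app:A} proves the results of Sections~\ref{sec:sums}
and~\ref{sec:main}. It uses one lemma, which is proved in Section~\ref{app:B}.

\appendix

\section{Proofs of Propositions and Theorems}
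\label{app:A}

We begin with a form of Sylvester's rank inequality.

\begin{lemma}\label{lem:rank}
Let $G_1,\dots,G_m$ be nonzero matrices with sum zero. Suppose that the columns
of $G_k$ lie in a subspace $\mathcal V_k$ and its rows lie in a subspace
$\mathcal W_k$. Then
\[
\dim\sum_{k=1}^m\mathcal V_k+\dim\sum_{k=1}^m\mathcal W_k
\le\sum_{k=1}^m(\dim\mathcal V_k+\dim\mathcal W_k)-m .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
We use induction on $|E|$. If $E=\{e\}$, then $\bm u_e=\bm0$ and both sides
equal $2$.

Let $|E|\ge2$ and fix $a\in E$. Since $E$ is a block, $\bm u_a\ne\bm0$. Write
$\bm u_e=\mu_e\bm u_a+\bar{\bm u}_e$, where $\bar{\bm u}_e$ is the projection of
$\bm u_e$ onto the orthogonal complement of $\bm u_a$. By linearity, the
projected arrays $\bar{\bm u}_e\otimes\bm v_e\otimes\bm w_e$ sum to zero.
Partition $E$ into blocks $T_1,\dots,T_m$ for these arrays. One of the blocks
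is $\{a\}$, because $\bar{\bm u}_a=\bm0$. Hence every $T_k$ is a proper subset
of $E$, and by induction
\begin{equation}\label{eq:ind}
d_{\bar u}(T_k)+d_v(T_k)+d_w(T_k)\le|T_k|+1 .
\end{equation}

The projected arrays cancel on $T_k$, so the original arrays satisfy
\[
\sum_{e\in T_k}\bm u_e\otimes\bm v_e\otimes\bm w_e=\bm u_a\otimes G_k,
\qquad\text{where } G_k=\sum_{e\in T_k}\mu_e\bm v_e\bm w_e^T .
\]
Since $E$ is a block for the original arrays, every $G_k$ is nonzero and
$\sum_kG_k=0$. Lemma~\ref{lem:rank}, with
$\mathcal V_k=\Span\{\bm v_e:e\in T_k\}$ and
$\mathcal W_k=\Span\{\bm w_e:e\in T_k\}$, gives
\[
d_v(E)+d_w(E)\le\sum_{k=1}^m\bigl\{d_v(T_k)+d_w(T_k)\bigr\}-m .
\]
Also $d_u(E)=1+d_{\bar u}(E)\le1+\sum_kd_{\bar u}(T_k)$. Adding these two
bounds and using \eqref{eq:ind},
\[
d_u(E)+d_v(E)+d_w(E)\le1+\sum_{k=1}^m(|T_k|+1)-m=|E|+1. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
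Every $I_t$ is at most $C$, so the hypothesis forces every $I_t$ to be at least
$2$. The concave function $s\mapsto\sum_t\min\{I_t,s\}-2s-2$ is therefore zero
at $s=2$ and nonnegative at $s=C$. Hence
\begin{equation}\label{eq:concave}
\sum_{t=1}^3\min\{I_t,s\}\ge2s+2\qquad\text{for }2\le s\le C .
\end{equation}

We now count as in Lovitz and Petrov (2023). Move all $2C$ terms of
\eqref{eq:two} to one side, absorb the weights and signs into the first
factors, and partition the terms into blocks. Consider a block with $s$ terms
from the left of \eqref{eq:two} and $\tilde s$ terms from the right. Positivity
gives $s,\tilde s\ge1$. The $t$th factors of the left terms alone span at least
$\min\{I_t,s\}$ dimensions. So if $s\ge2$, then \eqref{eq:concave} and
Proposition~\ref{prop:block} give $2s+2\le s+\tilde s+1$, that is,
$\tilde s>s$.

Thus every block has $\tilde s>s$ or $s=\tilde s=1$. Both $s$ and $\tilde s$
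total $C$ over the blocks, so only the second case occurs. The blocks therefore
pair each right term $c$ with an equal left term $\sigma(c)$, where $\sigma$ is
a permutation. Summing all entries of the two terms gives
$\tilde\eta_c=\eta_{\sigma(c)}$. Summing over two of the three indices then
gives $\tilde{\bm\psi}_{tc}=\bm\psi_{t\sigma(c)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Let $(\tilde{\bm\beta},\tilde{\bm\gamma},\tilde{\bm\lambda})$ give the same
response distributions as $(\bm\beta,\bm\gamma,\bm\lambda)$. The rescaling in
Step 1 and the use of the design matrices follow Huang and Bandeen-Roche (2004)
and Ouyang and Xu (2021).

\textit{Step 1: each subject.} By \eqref{eq:model}, $\bm\Psi_t^i$ arises from
$\bm\Phi_t$ by multiplying row $\bm r$ by
$\exp(\sum_{j\in\mathcal J_t}\bm z_{ij}^T\bm\lambda_{jr_j})$ and rescaling each
column to have sum one. By ($A$2), all the multipliers are positive and finite.
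The same sets of columns are therefore independent in both matrices, and
$\bm\Psi_t^i$ has Kruskal rank $I_t$.

Index the probabilities \eqref{eq:pmf} by the response patterns on
$\mathcal J_1$, $\mathcal J_2$ and $\mathcal J_3$. Equality of the two
distributions of $\bm R_i$ is then an identity \eqref{eq:two}, in which
$\bm\psi_{tc}$ is column $c$ of $\bm\Psi_t^i$. Proposition~\ref{prop:one} gives
a permutation $\sigma_i$ with $\tilde\eta_c^i=\eta_{\sigma_i(c)}^i$ and, after
taking the marginal of item $j$,
$\tilde\theta_{jrc}^i=\theta_{jr\sigma_i(c)}^i$. Taking log-odds against
response $0$, we obtain
\begin{equation}\label{eq:logodds}
\tilde\gamma_{jrc}-\gamma_{jr\sigma_i(c)}
+\bm z_{ij}^T(\tilde{\bm\lambda}_{jr}-\bm\lambda_{jr})=0
\qquad\text{for all }i,j,r,c .
\end{equation}

\textit{Step 2: a common permutation.} Averaging \eqref{eq:logodds} over $c$
removes $\sigma_i$:
\[
\frac1C\sum_{c=0}^{C-1}(\tilde\gamma_{jrc}-\gamma_{jrc})
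+\bm z_{ij}^T(\tilde{\bm\lambda}_{jr}-\bm\lambda_{jr})=0,
\qquad i=1,\dots,N .
\]
This is a linear relation among the columns of $\bm Z_j$, so
$\tilde{\bm\lambda}_{jr}=\bm\lambda_{jr}$ by ($A$3). Now \eqref{eq:logodds}
reads $\tilde\gamma_{jrc}=\gamma_{jr\sigma_i(c)}$, with a left side that does
not depend on $i$. Hence columns $\sigma_i(c)$ and $\sigma_1(c)$ of $\bm\Phi_1$
are equal. The columns of $\bm\Phi_1$ are distinct because $I_1\ge2$, so all
the $\sigma_i$ equal one permutation $\sigma$.

\textit{Step 3: the membership coefficients.} For every $i$ and $c$,
\[
\bm x_i^T\tilde{\bm\beta}_c=\log(\tilde\eta_c^i/\tilde\eta_0^i)
=\log(\eta_{\sigma(c)}^i/\eta_{\sigma(0)}^i)
=\bm x_i^T(\bm\beta_{\sigma(c)}-\bm\beta_{\sigma(0)}).
\]
Since $\bm X$ has full column rank,
$\tilde{\bm\beta}_c=\bm\beta_{\sigma(c)}-\bm\beta_{\sigma(0)}$. Together with
Step 2, this proves \eqref{eq:relabel}.
\end{proof}

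\begin{proof}[Proof of Theorem~\ref{thm:generic}]
By Theorem~\ref{thm:strict}, it suffices to show for each $t$ that $I_t$ equals
$k=\min\{C,\kappa_t\}$ for almost all $\bm\gamma$. We use a Vandermonde
specialization, as in Allman et al.\ (2009).

After a rescaling of columns, $\bm\Phi_t$ has entries
$\exp(\sum_{j\in\mathcal J_t}\gamma_{jr_jc})$. Put
$b_j=\prod_{l\in\mathcal J_t,\,l<j}M_l$, so that
$n(\bm r)=\sum_{j\in\mathcal J_t}b_jr_j$ numbers the rows from $0$ to
$\kappa_t-1$. At the point $\gamma_{jrc}=c\,b_j\,r$, the entry in row $n$ and
column $c$ is $\exp(c)^n$. At this point, the minor on rows $0,\dots,k-1$ and
any $k$ columns is a nonzero Vandermonde determinant. Each of these finitely
many minors is thus a real-analytic function of $\bm\gamma$ that is not
identically zero, so it vanishes only on a null set. Outside the union of these
sets, $I_t=k$.
\end{proof}

\section{Proof of the Lemma}
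\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let the columns of $V_k$ and $W_k$ be bases of $\mathcal V_k$ and
$\mathcal W_k$. Then $G_k=V_kD_kW_k^T$ for some nonzero, possibly rectangular,
matrix $D_k$. Put $V=(V_1,\dots,V_m)$, $W=(W_1,\dots,W_m)$ and
$D=\diag(D_1,\dots,D_m)$, so that $VDW^T=\sum_kG_k=0$. By rank--nullity, left
multiplication by $V$ lowers the rank of a matrix by at most $\dim\ker V$, and
right multiplication by $W^T$ lowers it by at most $\dim\ker W$. Hence
\[
m\le\rank D\le\dim\ker V+\dim\ker W .
\]
This is the claim, because
$\dim\ker V=\sum_k\dim\mathcal V_k-\dim\sum_k\mathcal V_k$, and likewise for
$W$.
\end{proof}

\end{document}
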